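# A SHORT PROOF OF THE SURVIVAL THEOREM FOR DENUMERABLE-ARMED BANDITS

Claude

*Autonomous unpublished manuscript*

This paper gives an elementary proof of the central theorem of Banks and Sundaram (1992): in a bandit with independent arms and geometric discounting, an arm that is optimal today has a type under which it stays optimal forever with positive probability. If the arm were sure to be discarded, the belief held on discarding it would average to the prior. At that belief every plan for using the arm makes a loss, by a margin that does not depend on the plan. Losses are linear in the belief, so the arm could not have been optimal at the prior. The proof needs no continuity or curvature lemmas, no separation theorem, and no martingale theory. It extends to arbitrary type spaces and yields a sharp inequality for the survival probabilities.

KEYWORDS: Bandits, Gittins index, survival, Bayesian learning.

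## 1. INTRODUCTION AND SUMMARY

THIS PAPER GIVES A SHORT PROOF of the survival theorem of Banks and Sundaram (1992, Theorem 5.1), henceforth BS. A decision-maker faces finitely or countably many independent arms, each of which is one of finitely many types. The theorem concerns any arm whose *dynamic allocation index* (DAI), or Gittins index, is maximal. It states that under at least one of the arm's types, there is positive probability that its index remains maximal however long it is played. The reward densities and the discount factor $\delta\in[0,1)$ are arbitrary, and the arm may start out tied with others.

The original proof, whose outline BS attribute to McLennan, has three stages. The first shows that the value of a stopping problem is convex in the belief and jointly continuous in the belief and the terminal reward. The second deduces that the DAI is continuous and quasi-convex, and separates the prior from the rejection region by a hyperplane. The third applies martingale convergence and optional stopping to the separating functional.

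The proof given here retains one idea from that argument, which is to average the belief at the moment of rejection. But it constructs no separating functional. The payoff from any fixed plan for using the arm is already linear in the belief, so every plan can be averaged directly. Since a plan uses the arm at least once, the resulting inequalities hold with a common margin, and this settles ties as well. The whole proof consists of Bayes' rule (equation (2.1)), a rearrangement of the definition of the index (Lemma 3.1), and the few lines under Theorem 4.1. It cites no result on bandits.

BS use the finiteness of the type space to obtain quasi-convexity, and leave open how far it can be relaxed. Theorem 4.2 shows that for survival it can be dropped, and adds a quantitative bound.

A few words on the related literature. The ratio form of the index in Lemma 3.1 is classical (Gittins (1979)). Averaging the payoff of a fixed decision over posteriors is the usual way to show that information has nonnegative value (Blackwell (1953)). For a myopic decision-maker with two arms, Slivkins (2023, Theorem 10) and Banihashem et al. (2023, Section 6) stop the martingale of posterior means to bound the probability that the second arm is never tried. They allow correlated arms, and for independent arms Theorem 4.2 extends their bound from $\delta=0$ to every $\delta<1$. Brezzi and Lai (2000) give a simple proof of incomplete learning without finitely supported priors. Incomplete learning is one of the consequences BS draw from survival, but it does not in itself say that the current arm is kept without interruption. I know of no earlier proof of the full survival theorem other than that of BS.

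Section 2 describes the model, Section 3 the index, and Section 4 proves the theorem. Section 5 concludes. The Appendices prove two supplementary results, neither of which is used in the proof of Theorem 4.1.

## 2. THE FRAMEWORK

There are $N$ independent arms, $2\le N\le\infty$. In each period the decision-maker plays one arm and observes its reward. Rewards are discounted by $\delta\in[0,1)$. Each arm has an unknown type, drawn from a finite set that may vary across arms. Given its type, an arm generates independent and identically distributed rewards with a finite mean. These means are bounded in absolute value by a constant $R^*$.

Fix one arm, with types $k=1,\dots,K$ and reward densities $f_1,\dots,f_K$ with respect to a $\sigma$-finite measure, so that discrete rewards are included. Let $P_k$ be the law of its reward sequence $(r_1,r_2,\dots)$ under type $k$. A *belief* is a probability vector $p=(p_1,\dots,p_K)$. It induces the law $P_p=\sum_k p_kP_k$, with expectation $E_p$.

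Let $\pi$ be the prior, and put $F_k^t=f_k(r_1)\cdots f_k(r_t)$. The posterior $p^t$ after $t$ plays is given by
$$p_k^t=\pi_kF_k^t\Big/\sum_j\pi_jF_j^t,$$
with $p^t=\pi$ on the null event where the denominator vanishes. The denominator is the density of $(r_1,\dots,r_t)$ under $P_\pi$. Hence, for every event $C$ determined by the first $t$ rewards,
$$E_\pi\big[p_k^t\,1_C\big]=\pi_kP_k(C).\tag{2.1}$$

## 3. THE DYNAMIC ALLOCATION INDEX

Suppose the decision-maker has only this arm, and may at any time stop and collect a terminal reward $m$. Let $V(p;m)$ be the value of this problem at the belief $p$. As in BS, the DAI is
$$M(p)=\inf\{m\mid V(p;m)=m\}.\tag{3.1}$$

A *plan* is a stopping time $s$ of the reward sequence with values in $\{1,2,\dots,\infty\}$. It prescribes playing $s$ times and then stopping. With $\delta^\infty=0$, define
$$A_s(p)=E_p\Big[\sum_{t=1}^{s}\delta^{t-1}r_t\Big],\qquad B_s(p)=E_p\big[1-\delta^s\big].$$
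For a fixed plan, both are *linear in $p$*, because $P_p$ is. Since $s\ge1$,
$$1-\delta\le B_s(p)\le1.\tag{3.2}$$

LEMMA 3.1: $M(p)=\sup_s A_s(p)/B_s(p)$.

PROOF: Stopping at once pays $m$, and the plan $s$ pays $m+A_s(p)-mB_s(p)$. So $V(p;m)=m$ if and only if $m\ge A_s(p)/B_s(p)$ for every plan $s$. *Q.E.D.*

As a supremum of uniformly bounded continuous functions, $M$ is bounded and Borel measurable. The probabilities and expectations below are therefore well defined.

## 4. THE STOCHASTIC PROCESS OF SURVIVAL

Let the fixed arm have a maximal index, and let $m^*$ be the supremum of the indices of the other arms. Then $M(\pi)\ge m^*$. By independence, $m^*$ does not change while the fixed arm is played. Define
$$\tau=\inf\{t\ge1\mid M(p^t)<m^*\},\qquad U_k=P_k(\tau=\infty),$$
where $\inf\emptyset=\infty$. Thus $U_k$ is the probability that the arm *survives forever* when its type is $k$. The following is Theorem 5.1 of BS.

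THEOREM 4.1: *If $M(\pi)\ge m^*$, then $U_k>0$ for some type $k$ with $\pi_k>0$.*

PROOF: Suppose that $\pi_kU_k=0$ for every $k$. Then $\tau$ is finite $P_\pi$-almost surely, and the belief at rejection, $q=p^\tau$, satisfies $M(q)<m^*$. Hence
$$\varepsilon:=(1-\delta)\,E_\pi\big[m^*-M(q)\big]>0.$$
Summing (2.1) over the events $C=\{\tau=t\}$ gives $E_\pi[q_k]=\pi_k(1-U_k)=\pi_k$. That is, $E_\pi[q]=\pi$.

Fix any plan $s$. By Lemma 3.1 and (3.2),
$$A_s(q)-m^*B_s(q)\;\le\;\big[M(q)-m^*\big]B_s(q)\;\le\;(1-\delta)\big[M(q)-m^*\big].\tag{4.1}$$
The left side is a fixed linear function of $q$, so taking expectations yields
$$A_s(\pi)-m^*B_s(\pi)\;\le\;-\varepsilon\;\le\;-\varepsilon B_s(\pi).$$
Thus $A_s(\pi)/B_s(\pi)\le m^*-\varepsilon$ for every plan. By Lemma 3.1, $M(\pi)\le m^*-\varepsilon$, a contradiction. *Q.E.D.*

REMARK: The proof covers the tie $M(\pi)=m^*$ because $\varepsilon$ does not depend on $s$. This case matters: when there are infinitely many a priori identical arms, every newly tried arm starts in a tie.

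Theorem 4.1, like the original, is a statement about indices. To express it in terms of behavior, call an arm an *optimal selection* if restricting attention to strategies that begin with it does not lower the supremum of expected discounted rewards. An arm is an optimal selection exactly when its index is maximal. This is Theorem 4.1(i) of BS, and for completeness Appendix II derives it from the classical finite-armed index theorem.

COROLLARY 4.1: *If an arm is an optimal selection at some date, then it has a type in the support of the current belief under which, with positive probability, it remains an optimal selection after every further play.*

PROOF: Apply Theorem 4.1 with the current belief as the prior. On $\{\tau=\infty\}$ the arm's index is always maximal. *Q.E.D.*

The number of types played no part in the argument. Suppose, then, that the type $\theta$ lies in an arbitrary measurable space, with prior $\pi$. Assume that the densities $f_\theta(r)$ are jointly measurable, with finite means $R_\theta$, and that
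$$\int E_\theta|r_1|\,\pi(d\theta)<\infty.\tag{4.2}$$
Define $M$, $\tau$, and $U_\theta$ as before. Let $M_\theta=R_\theta/(1-\delta)$ be the index of an arm known to be of type $\theta$. The next result is proved in Appendix I.

THEOREM 4.2: *If (4.2) holds and $M(\pi)\ge m^*$, then*
$$\int U_\theta\,(M_\theta-m^*)^+\,\pi(d\theta)\;\ge\;(1-\delta)\Big\{M(\pi)-m^*+E_\pi\big[(m^*-M(p^\tau))1_{\{\tau<\infty\}}\big]\Big\}.\tag{4.3}$$
*In particular, the types with $U_\theta>0$ have positive prior probability.*

The factor $1-\delta$ cannot be increased for any $\delta$, as the following example shows.

*Example 4.1:* Type 1 has prior probability $\alpha\in(0,1)$ and always pays $1-\delta$. Type 2 always pays $0$. The ratio in Lemma 3.1 is maximized by stopping after a reward of $0$ and otherwise continuing forever, so
$$M(\pi)=\frac{\alpha}{\alpha+(1-\delta)(1-\alpha)}.$$
Take $m^*=M(\pi)$. Then $U_1=1$ and $U_2=0$. The two sides of (4.3) are $\alpha(1-m^*)$ and $(1-\delta)(1-\alpha)m^*$, which are equal.

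## 5. CONCLUSION

Survival follows from three facts: posteriors average to the prior, the payoff from a plan is linear in the belief, and every plan plays the arm at least once.

The argument also restricts which types survive. If rejection has positive probability, the right side of (4.3) is positive, so some types with $M_\theta>m^*$ survive with positive probability. These need not include the best type, as Example 5.1 of BS shows. Ranking types by their survival probabilities requires more structure, such as the monotone likelihood ratio property of their Theorem 5.2.

## APPENDIX I

### *Proof of Theorem 4.2*

*Step 1: Measurability.* Lemma 3.1 holds, with the same proof, at every belief satisfying (4.2), and $M$ is finite there. The posterior $p^t$ satisfies (4.2) almost surely; set $p^t=\pi$ on the exceptional set. For each plan, $A_s(p^t)$ and $B_s(p^t)$ are measurable by Fubini's theorem. To see that $M(p^t)$ is measurable, it suffices to restrict the supremum in Lemma 3.1 to one countable family of plans.

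Take the plans that stop at the first $t\le n$ with $(r_1,\dots,r_t)\in C_t$, and at $n$ if there is none. Here $n$ is any positive integer, and $C_t$ belongs to the countable algebra generated by the rational boxes in $\mathbb R^t$. Given $p$, $s$, and $n$, choose each $C_t$ to approximate $\{s=t\}$ within $P_p$-probability $1/n^2$. The resulting plan $s_n$ equals $\min\{s,n\}$ with probability at least $1-1/n$. Since $\sum_t\delta^{t-1}|r_t|$ is integrable, dominated convergence gives $A_{s_n}(p)\to A_s(p)$ and $B_{s_n}(p)\to B_s(p)$.

*Step 2: The inequality.* Let $L$ be the left side of (4.3), and let $D\ge0$ be the expectation on the right. Fix a plan $s$ and put
$$g(\theta)=(M_\theta-m^*)\,E_\theta[1-\delta^s].$$
Then $g$ is $\pi$-integrable and $g(\theta)\le(M_\theta-m^*)^+$. Given $\theta$, the event $\{s\ge t\}$ is independent of $r_t$. It follows that $\int g\,dp=A_s(p)-m^*B_s(p)$.

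Let $E$ denote expectation over the type and the rewards jointly. By Bayes' rule and (4.1), applied at $p^t$ on the event $\{\tau=t\}$,
$$E\big[g(\theta)1_{\{\tau=t\}}\big]=E\Big[1_{\{\tau=t\}}\int g\,dp^t\Big]\le-(1-\delta)\,E\big[(m^*-M(p^t))1_{\{\tau=t\}}\big].$$
Also $E[g(\theta)1_{\{\tau=\infty\}}]\le L$. Summing over all values of $\tau$,
$$A_s(\pi)-m^*B_s(\pi)\le L-(1-\delta)D.\tag{I.1}$$

Put $\eta_s=M(\pi)-A_s(\pi)/B_s(\pi)\ge0$. The left side of (I.1) equals $B_s(\pi)[M(\pi)-m^*-\eta_s]$. By (3.2), this is at least $(1-\delta)[M(\pi)-m^*]-\eta_s$. Since $\inf_s\eta_s=0$, (4.3) follows.

Finally, if $U_\theta=0$ for almost every $\theta$, then $L=0$ and $D>0$, contradicting (4.3). *Q.E.D.*

## APPENDIX II

### *Optimal Selections Are the Arms of Maximal Index*

The one result cited here is the index theorem (Gittins and Jones (1974), Gittins (1979), Whittle (1980)):

*Consider finitely many independent arms under geometric discounting. Let each be a Markov process on a Borel space that moves only when played and pays a bounded measurable function of its state. Then a strategy that always plays an arm of largest index, defined as in (3.1), is optimal.*

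To apply it, take the state of an arm to be its record of past rewards, and its payment to be the posterior mean reward. This changes no expected payoff. The truncation below is that of BS, and the bonus device is from Fudenberg and He (2026, Appendix K.1).

Let $W$ be the value of the bandit, and $W^i$ the supremum of payoffs over strategies that begin with arm $i$. For $n\ge i$, let $W_n$ and $W_n^i$ be the same quantities when only the arms numbered at most $n$ are available.

Given a strategy, let $T_n$ be the number of periods that elapse before it first calls for an arm beyond $n$. Playing arm 1 from then on changes its payoff by at most $2R^*E[\delta^{T_n}]/(1-\delta)$. This tends to zero, because $T_n\to\infty$ on every path. Hence $W_n\to W$ and $W_n^i\to W^i$.

If arm $i$ has a maximal index, the index theorem gives $W_n^i=W_n$ for all $n\ge i$. So $W^i=W$.

Suppose instead that the index of some arm $j$ exceeds that of $i$ by $\gamma>0$. Attach a bonus $b\in(0,(1-\delta)\gamma)$ to the first play of $i$. By Lemma 3.1 and (3.2), the index of $i$ rises by at most $b/(1-\delta)<\gamma$. So for $n\ge\max\{i,j\}$, the truncated problem with the bonus has an optimal strategy that does not begin with $i$. This strategy earns at most $W_n+\delta b$, and therefore
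$$W_n^i+b\le W_n+\delta b.$$
Letting $n\to\infty$ gives $W^i\le W-(1-\delta)b<W$. *Q.E.D.*
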